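# Disease Evidence Beyond Conditioning: A Sharp Dimension Threshold under Enrollment Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional disease evidence removes enrollment shortcuts by conditioning on a selection statistic, and it vanishes when that statistic is the whole observation. We determine whether any transferable evidence then remains. The targets are all Gaussian cohorts that interpolate or extrapolate the source cohorts, at any prevalence. For any number of states and any covariances, we define an explicit *masking dimension*, which is a half-integer or infinity. A forecast that beats the prior in every target exists if and only if this dimension exceeds two. It can do so by a uniform margin if and only if the dimension is infinite. Some directions count as only half a dimension, so the same cross-modal interaction requires three pairs of measurements under one enrollment pattern and five under another. We also show that the reference posterior is admissible when each state shifts in all selection directions, and is generically dominated when two states do not.

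## 1 Introduction

A clinical cohort reflects its enrollment as well as the disease. Zhu et al. [1] separate the two in a Gaussian latent-state model. They collect the natural-parameter changes between cohorts into a subspace $\mathcal U$ and condition on the associated selection statistic. The resulting conditional evidence $T$ defines a reference posterior that is the same function in every cohort.

Conditioning can be expensive. Suppose that two modalities are positively correlated in cases and negatively correlated in controls, and that cohorts differ only in the mean of the second modality. The two states convert the same mean shift into different natural-parameter shifts, which together span the whole space. Then $T=0$, although the correlations never changed. This raises our question: *Does the selection statistic contain evidence that helps in every cohort, however enrollment is reversed or strengthened?*

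The answer depends on how widely enrollment must be randomized to hide the state. We show that making the states agree to accuracy $\delta$ takes a Gaussian spread of volume $\delta^{-d_*}$, and we compute $d_*$ by linear algebra. The main step is to prove that non-Gaussian randomization does not change the resulting threshold.

In summary, (i) transferable evidence exists exactly when $d_*>2$ (Theorem 1); (ii) this yields conditions under which the reference posterior can or cannot be improved (Theorem 2); and (iii) in the example above, a closed-form score recovers a substantial part of the discarded evidence (Proposition 3).

## 2 Related work

### 2.1 Robust prediction and composite hypotheses

The model, the selection statistic and the reference posterior are from [1]. That paper bounds the loss relative to a target's own Bayes posterior. It does not ask whether one fixed forecast improves on the reference posterior in all targets. Nuisance randomization [2] uses a related reference population, with an observed nuisance.

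Uniform testability is equivalent to separation of convex hulls in total variation [3], and Theorem 1(iii) is a short application of that principle. Quadratic detectors [4] and e-values [5] have been developed for Gaussian families with unequal covariances. Our main concern is the case in which no uniform separation exists.

### 2.2 Admissibility and critical dimensions

The closest earlier work concerns best invariant procedures with a location parameter. Under regularity conditions they are admissible in one and two dimensions [6], [7]. Portnoy and Stein [8] showed that a best invariant test can be inadmissible in three. The threshold three in Table 1 is a log-loss counterpart of their phenomenon, and we claim no novelty for that number.

Those results let the same translation group act under each hypothesis. We give a necessary and sufficient condition when each of $K$ states has its own space of shifts. The half-dimensions arise only in this setting. A threshold of five is known in a different problem, the estimation of loss [9]. Forecasting the indicator of a hypothesis was studied in [10].

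Our proofs follow the limiting-prior approach of Blyth and Stein [11], [12] and the link between admissibility and recurrence found by Brown and Eaton [13], [14]; see [15] for recent work. The optimization over Gaussian windows in Appendix A.2 resembles scale selection in computer vision [16]. The closed-form score uses a James–Stein vector field and Stein's identity [17].

## 3 Problem formulation

**Data-generating model.** As in [1], source cohort $e$ has density
$$p_e(z)=\sum_{s=0}^{K-1}\pi_{es}\,\mathcal N(z;\mu_{es},\Sigma_s),\qquad z\in\mathbb R^d,\quad \Sigma_s\succ0,\quad K\ge2,$$
in common coordinates and with aligned states. Let $\mathcal A_s$ be the affine hull of $\{\mu_{es}\}_e$, and let $\mathcal M_s$ be its direction space. Put
$$\mathcal U_s=\Sigma_s^{-1}\mathcal M_s,\qquad \mathcal U=\textstyle\sum_s\mathcal U_s .$$

The selection statistic is $U=\Gamma^\top Z$, where the columns of $\Gamma$ form a basis of $\mathcal U$. Complete it to linear coordinates $(U,V)$. By [1, Theorem 1], the density $h_s(v\mid u)$ of $V$ given $U$ in state $s$ is unchanged by natural-parameter shifts in $\mathcal U$. For a fixed positive prior $\pi$, the evidence and the reference posterior are
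$$T_s=\log\frac{h_s}{h_0},\qquad q^{\rm ref}_s=\frac{\pi_sh_s}{\bar h},\qquad \bar h=\sum_t\pi_th_t .$$

**Target cohorts.** A target has arbitrary prevalence and state means $\sum_e\kappa_e\mu_{es}$, where the $\kappa_e$ are real and sum to one. Negative weights allow enrollment to be reversed or strengthened. These targets all satisfy the transfer assumption (A4) of [1]. That assumption is broader, since it lets each state move in directions seen only in other states.

**Problem.** A *forecast* is a measurable map $q$ from $\mathbb R^d$ to the probability simplex. It sees one patient and no other target data. Let $p_{s,m}$ and $\mathbb E_{s,m}$ denote density and expectation under $\mathcal N(m,\Sigma_s)$. The log-loss gain over the prior is
$$\mathcal G_{s,m}(q)=\mathbb E_{s,m}\log\frac{q_s(Z)}{\pi_s},\qquad m\in\mathcal A_s .$$

A target's gain is a prevalence-weighted average of these numbers. Since prevalence is arbitrary, $q$ is at least as good as the prior in every target exactly when every $\mathcal G_{s,m}(q)\ge0$. We then call $q$ *safe*. The reference posterior is safe, because its gain is $\mathbb E_{s,m}\mathrm{KL}\big(h_s(\cdot\mid U)\,\|\,\bar h(\cdot\mid U)\big)$.

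A forecast is *admissible* if no other has gains at least as large everywhere and larger somewhere. It is *strictly dominated* if another has a larger gain at every $(s,m)$. All results below hold for arbitrary affine subspaces $\mathcal A_s$.

### 3.1 Exact examples of discarded evidence

Take $p$ independent copies of the interaction example of [1]. The state is $S=\pm1$, both modalities lie in $\mathbb R^p$, and
$$\Sigma_\pm=\begin{pmatrix}I_p&\pm\rho I_p\\ \pm\rho I_p&I_p\end{pmatrix},\qquad 0<\rho<1. \tag{1}$$
In each state, the modalities listed in Table 1 have arbitrary means, and the others have mean zero.

**Table 1. Four enrollment patterns.** In every row $\mathcal U=\mathbb R^{2p}$, so $T=0$ and $q^{\rm ref}=\pi$.

| Shifts in controls | Shifts in cases | $d_*$ | Can a forecast beat the prior in every target? |
|---|---|---|---|
| $X_1,X_2$ | $X_1,X_2$ | $0$ | Never |
| $X_2$ | $X_1,X_2$ | $p/2$ | Exactly when $p\ge5$ |
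| $X_2$ | $X_2$ | $p$ | Exactly when $p\ge3$ |
| $X_1$ | $X_2$ | $\infty$ | Always, by a uniform margin |

## 4 Determining which evidence survives enrollment

We first define $d_*$, then classify the safe forecasts, and finally return to the reference posterior. Proofs are in Appendix A.

### 4.1 The masking dimension

The linear features whose law is stable in state $s$ form the space $N_s=\mathcal M_s^\perp$. Let $N=\sum_sN_s$, and let $\Pi$ be the orthogonal projection onto $N$. Call the family *compatible* if both of the following hold.

- **(C1)** The spaces $\mathcal A_s$ have a common point.
- **(C2)** There is a symmetric operator $\Omega$ on $N$ such that, for every $s$, the operator $A_s=\Omega-\Pi\Sigma_s|_N$ is positive semidefinite and vanishes on $N_s$.

The operator $\Omega$ is unique, since $\Omega a=\Pi\Sigma_sa$ for $a\in N_s$. For a compatible family, set $R_s=\ker A_s\supseteq N_s$ and
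$$L_1=\Big\{\sum_s\Sigma_sa_s:\ a_s\in N_s,\ \sum_sa_s=0\Big\},\qquad L_2=\Big\{\sum_s\Sigma_sa_s:\ a_s\in R_s,\ \sum_sa_s=0\Big\}.$$
In both cases $\Pi\sum_s\Sigma_sa_s=\Omega\sum_sa_s=0$, so $L_1\subseteq L_2\subseteq N^\perp=\bigcap_s\mathcal M_s$. The *masking dimension* is
$$d_*=\tfrac12\big(\dim L_1+\dim L_2\big). \tag{2}$$
For an incompatible family we set $d_*=\infty$.

When the family is compatible, we translate a common point to the origin, so that $\mathcal A_s=\mathcal M_s$. Drawing the mean of state $s$ from a centred Gaussian gives the law $\mathcal N(0,W_s)$, where
$$W_s=\Sigma_s+C_s,\qquad C_s\succeq0,\qquad \operatorname{col}C_s\subseteq\mathcal M_s .$$
Such a tuple is a *$\delta$-mask* if $W_s\preceq(1+\delta)W_t$ for all $s,t$.

**Proposition 1 (Volume needed to hide the state).** *For a compatible family there are $c,c'>0$ such that, for all small $\delta>0$, every $\delta$-mask has $(\det W_0)^{1/2}\ge c\,\delta^{-d_*}$, and some $\delta$-mask has $(\det W_0)^{1/2}\le c'\delta^{-d_*}$.*

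A mismatch in cross-covariance along $L_1$ can only be diluted, which takes a spread of order $\delta^{-1}$. Along the rest of $L_2$ it can be cancelled by a correlated shift of variance $\delta$, which takes a spread of only $\delta^{-1/2}$. These directions are the half-dimensions.

### 4.2 The threshold for transferable evidence

**Theorem 1 (Classification).** *For every $K$, $d$, $(\Sigma_s,\mathcal A_s)_s$ and positive prior $\pi$, the following hold.*

*(i) If $d_*\le2$, every safe forecast equals $\pi$ almost everywhere.*

*(ii) If $2<d_*<\infty$, some forecast has $\mathcal G_{s,m}>0$ for all $(s,m)$, but none has $\inf_{s,m}\mathcal G_{s,m}>0$.*

*(iii) If $d_*=\infty$, some forecast has $\inf_{s,m}\mathcal G_{s,m}>0$.*

A $\delta$-mask leaks information of order $\delta^2$ over a volume of order $\delta^{-d_*}$, which explains the threshold two. Part (ii) must also exclude every non-Gaussian way of hiding the state. The next inequality does so. Write $\gamma_G$ for the density of $\mathcal N(0,G)$.

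**Proposition 2 (A lower bound for every enrollment mixture).** *Suppose $2<d_*<\infty$. There is $c_0>0$ with the following property. Let each $Q_s$ be a finite nonnegative combination of the densities $p_{s,m}$, $m\in\mathcal A_s$, and suppose $F=\sum_sQ_s\not\equiv0$. Then*
$$\mathcal E:=\int\frac{\sum_s(Q_s-F/K)^2}{F}\,dz\ \ge\ c_0\,(F*\gamma_I)(0).$$

The proof views $F$ through an optimally chosen Gaussian window and reads off a mask from the Hessians of the smoothed log-densities.

Formula (2) has two further consequences. First, $d_*$ adds over independent blocks of measurements that shift separately, so two blocks can carry transferable evidence together when neither does alone. Second, three states can have $d_*>2$ although every pair has $d_*=0$ (Appendix A.5).

### 4.3 When the reference posterior can be improved

Assume $\mathcal U\ne0$. The statistic $U$ follows a family of the same type, with mean spaces $\Gamma^\top\mathcal A_s$ and precisions $\Lambda_s=(\Gamma^\top\Sigma_s\Gamma)^{-1}$. In state $s$, its natural parameter moves along $\mathcal B_s=\{b:\Gamma b\in\mathcal U_s\}$. Let $d_*^U$ be the masking dimension of this family.

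**Theorem 2 (Admissibility of conditional evidence).**

*(i) If $d_*^U\le2$, then $q^{\rm ref}$ is admissible. This holds in particular when $\mathcal U_s=\mathcal U$ for all $s$.*

*(ii) Suppose that the regression slope of $V$ on $U$ is the same in every state, or that $\mathcal U=\mathbb R^d$. Then $q^{\rm ref}$ is admissible if and only if $d_*^U\le2$, and otherwise it is strictly dominated.*

*(iii) For arbitrary slopes, $q^{\rm ref}$ is strictly dominated if*
$$a^\top(\Lambda_s-\Lambda_t)\,b\ne0\quad\text{for some } s\ne t,\ a\perp\mathcal B_s,\ b\perp\mathcal B_t. \tag{3}$$
*If the spaces $\mathcal U_s$ are fixed and at least two states have $\mathcal U_s\ne\mathcal U$, then (3) holds for Lebesgue-almost every tuple of covariances.*

Part (i) shows that the reference posterior cannot be improved over the full family (A4). Over the cohorts that the sources generate, it often can. For instance, the structural model of [1] has one scalar enrollment parameter, so each $\mathcal U_s$ has dimension at most one. If the selection rank is one and every state moves, $q^{\rm ref}$ is admissible. If the rank is at least two, $q^{\rm ref}$ is generically dominated.

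## 5 A closed-form score for the interaction

The forecasts in Theorem 1 come from separation arguments. In the third row of Table 1 there is an explicit one.

**Proposition 3 (Explicit gain).** *In model (1), let $X_1$ have mean zero and $X_2$ have arbitrary mean $m$. Let $p\ge3$, $\pi=(\frac12,\frac12)$ and $b=\rho^2p(p+1)$. The forecast with log odds*
$$\widetilde T(x)=\frac{2\rho(p-2)\,x_1^\top x_2}{b+|x_2|^2}$$
*has, in both states and for every $m$, gain at least*
$$\frac{\rho^2(p-2)^2}{2\,(b+p+|m|^2)} .$$

Perfect prediction gains $\log2\approx0.69$, and the reference posterior gains nothing. For $\rho=0.8$, $p=20$ and offsets of up to one standard deviation per coordinate, $\widetilde T$ gains at least $0.33$. For fixed $\rho$, the bound tends to $1/2$ as $p\to\infty$ with $|m|=o(p)$.

## 6 Conclusion

Vanishing conditional evidence does not imply that all transferable evidence is gone. Some remains exactly when the masking dimension exceeds two, and this dimension is computable from the source means and covariances.

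The results concern population laws in common Gaussian coordinates. Theorem 1 covers all such models. Theorem 2 leaves one case open: the slopes depend on the state, $d_*^U>2$, and (3) fails.

## References

[1] X. Zhu, P. Jiang, J. Guo, J. Wu, L. Sun, and Y. Liu, "DISCERN: Identifiable disease evidence for generalizable medical multimodal learning," arXiv:2610.23952, 2026.

[2] A. Puli, L. H. Zhang, E. K. Oermann, and R. Ranganath, "Out-of-distribution generalization in the presence of nuisance-induced spurious correlations," *ICLR*, 2022.

[3] C. Kraft, "Some conditions for consistency and uniform consistency of statistical procedures," *Univ. California Publ. Statist.*, 1955.

[4] A. Juditsky and A. Nemirovski, "Hypothesis testing via affine detectors," arXiv:1604.02576, 2016.

[5] Y. Hao and P. Grünwald, "E-values for exponential families: the general case," arXiv:2409.11134, 2024.

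[6] E. L. Lehmann and C. Stein, "The admissibility of certain invariant statistical tests involving a translation parameter," *Ann. Math. Statist.*, 1953.

[7] L. D. Brown and M. Fox, "Admissibility of procedures in two-dimensional location parameter problems," *Ann. Statist.*, 1974.

[8] S. Portnoy and C. Stein, "Inadmissibility of the best invariant test in three or more dimensions," *Ann. Math. Statist.*, vol. 42, pp. 799–801, 1971.

[9] I. Johnstone, "On inadmissibility of some unbiased estimates of loss," in *Statistical Decision Theory and Related Topics IV*, 1988.

[10] J. T. Hwang, G. Casella, C. Robert, M. T. Wells, and R. H. Farrell, "Estimation of accuracy in testing," *Ann. Statist.*, 1992.

[11] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, 1951.

[12] C. Stein, "A necessary and sufficient condition for admissibility," *Ann. Math. Statist.*, 1955.

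[13] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, 1971.

[14] M. L. Eaton, "A statistical diptych: admissible inferences—recurrence of symmetric Markov chains," *Ann. Statist.*, 1992.

[15] O. Roshka, "Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides," arXiv:2610.34309, 2026.

[16] T. Lindeberg, "Feature detection with automatic scale selection," *Int. J. Comput. Vis.*, 1998.

[17] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.

[18] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

## Appendix A: Proofs

Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the family and on $\pi$. We use two elementary facts.

**(F1)** Fix $\Sigma\succ0$ and a subspace $\mathcal M$. The inverses of the matrices $\Sigma+C$, with $C\succeq0$ and $\operatorname{col}C\subseteq\mathcal M$, are exactly the positive definite members of the closed convex set
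$$\mathcal J(\Sigma,\mathcal M)=\{\Sigma^{-1}-H:\ H\succeq0,\ \operatorname{col}H\subseteq\Sigma^{-1}\mathcal M\}.$$
This follows from $\Sigma^{-1}-W^{-1}=\Sigma^{-1}(W-\Sigma)W^{-1}$ and the fact that inversion reverses order.

**(F2)** If $Q$ is a mixture of the densities $\mathcal N(m,\Sigma)$ with $m\in\mathcal M$, differentiation gives
$$-\nabla^2\log Q(z)=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(m\mid z)\,\Sigma^{-1}\in\mathcal J(\Sigma,\mathcal M).$$

### A.1 Proof of Proposition 1

**Lower bound.** Take a $\delta$-mask with $\delta\le1$. Put $W=W_0$, $|a|_W^2=a^\top Wa$ and $|b|_*^2=b^\top W^{-1}b$. The mask condition gives $-\delta W\preceq W_s-W\preceq\delta W$, and hence
$$|(W_s-W)a|_*\le\delta|a|_W .$$

For $a\in N_s$ we have $W_sa=\Sigma_sa$, so $|a|_W\lesssim|a|$. Since the $N_s$ span $N$, this bound holds on all of $N$. In particular,
$$|Wa-\Sigma_sa|_*\lesssim\delta|a|\qquad(a\in N_s). \tag{4}$$
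Pairing (4) with vectors of $N$ gives $\Pi W|_N=\Omega+O(\delta)$. The same then holds for each $W_s$.

For $a\in R_s$, it follows that $a^\top C_sa=a^\top W_sa-a^\top\Omega a\lesssim\delta|a|^2$. Also, $C_s\preceq2W$ implies $C_sW^{-1}C_s\preceq2C_s$. Therefore
$$|Wa-\Sigma_sa|_*\le|(W-W_s)a|_*+|C_sa|_*\lesssim\sqrt\delta\,|a|\qquad(a\in R_s). \tag{5}$$

Sum (4) or (5) over a tuple with $\sum_sa_s=0$, so that the terms $Wa_s$ cancel. This gives $|b|_*\lesssim\delta|b|$ on $L_1$ and $|b|_*\lesssim\sqrt\delta\,|b|$ on $L_2$. Moreover $|b|_*\lesssim|b|$ everywhere, because $W\succeq\Sigma_0$. Hadamard's inequality, in an orthonormal basis adapted to $L_1\subseteq L_2$, gives
$$\det W^{-1}\lesssim\delta^{2\dim L_1+(\dim L_2-\dim L_1)}=\delta^{2d_*}.$$

**Upper bound.** Fix a linear choice of decomposition $a=\sum_ta_t$, with $a_t\in N_t$, for $a\in N$. Define maps from $N$ to $N^\perp$ by
$$\Xi a=(I-\Pi)\sum_t\Sigma_ta_t,\qquad B_sa=\Xi a-(I-\Pi)\Sigma_sa .$$
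The definitions of $L_1$ and $L_2$ give $B_sN_s\subseteq L_1$ and $B_sR_s\subseteq L_2$.

Let $P_s$ be the orthogonal projection of $N$ onto $N\ominus N_s$. Let $D$ act on $N^\perp$ as $\delta^{-2}$ on $L_1$, as $\delta^{-1}$ on $L_2\ominus L_1$, and as $1$ on $N^\perp\ominus L_2$. In blocks for $N\oplus N^\perp$, define
$$C_s=\begin{pmatrix}A_s+\delta P_s&(B_sP_s)^\top\\ B_sP_s&\tau D-\Sigma_s^{22}\end{pmatrix},$$
where $\Sigma_s^{22}$ is the lower right block of $\Sigma_s$.

Write $P_sa=a'+a''$ with $a'\in R_s$ and $a''\perp R_s$. Since $B_sa'\in L_2$,
$$|D^{-1/2}B_sP_sa|^2\lesssim\delta|a'|^2+|a''|^2\lesssim a^\top(A_s+\delta P_s)a .$$
Completing the square shows that $C_s\succeq\operatorname{diag}(0,D)$ for a large $\tau$ independent of $\delta$. Also $C_sN_s=0$, so $\operatorname{col}C_s\subseteq\mathcal M_s$.

Thus $W_s=\Sigma_s+C_s$ lies between two positive constant multiples of $\operatorname{diag}(I,D)$. It differs from the state-independent matrix
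$$\begin{pmatrix}\Omega&\Xi^\top\\ \Xi&\tau D\end{pmatrix}$$
by $\delta P_s$ in the first block, and by $-B_s(I-P_s)$ and its transpose off the diagonal. The map $B_s(I-P_s)$ has range in $L_1$. Both errors are therefore $O(\delta)$ after multiplication on each side by $\operatorname{diag}(I,D)^{-1/2}$. So $(W_s)$ is an $O(\delta)$-mask with $\det W_0\lesssim\det D=\delta^{-2d_*}$. Rescaling $\delta$ finishes the proof. ∎

### A.2 Proof of Proposition 2

**Choice of window.** Let $\alpha=1-2/d_*\in(0,1)$, and choose $\lambda>0$ with $\Sigma_s\succeq\lambda I$ for all $s$. Consider
$$\Psi(z,G)=(\det G)^{\alpha/2}\,(F*\gamma_G)(z),\qquad z\in\mathbb R^d,\ G\succ0 .$$
This is at most $(\int F)(\det G)^{\alpha/2}\det(\lambda I+G)^{-1/2}$. It therefore tends to zero, uniformly in $z$, when any eigenvalue of $G$ tends to $0$ or $\infty$. It also tends to zero as $|z|\to\infty$ with $G$ in a compact set. Hence it attains its maximum at some point $(z,G)$.

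Put $f=(F*\gamma_G)(z)$ and $\sigma=(\det G)^{1/2}$. The derivative of $F*\gamma_G$ in a direction $\dot G$ is $\frac12\operatorname{tr}\big(\dot G\,\nabla^2(F*\gamma_G)\big)$. The first-order conditions are thus
$$\nabla(F*\gamma_G)(z)=0,\qquad \nabla^2(F*\gamma_G)(z)=-\alpha fG^{-1}. \tag{6}$$
The function $F*\gamma_G$ is a location mixture of $\gamma_{\lambda I+G}$. By (F2) and (6), $\alpha G^{-1}\preceq(\lambda I+G)^{-1}$. So $G\succeq\frac{\alpha\lambda}{1-\alpha}I$, and $\sigma\gtrsim1$.

Define $\eta\ge0$ by $\eta^2=\mathcal E/(f\sigma)$. Then
$$\mathcal E=\eta^2\sigma^{2/d_*}\,\Psi(z,G)\ \ge\ \eta^2\sigma^{2/d_*}\,\Psi(0,I).$$
It remains to prove $\eta\,\sigma^{1/d_*}\gtrsim1$. Since $\sigma\gtrsim1$, we may assume that $\eta$ is below a small constant.

**Extraction of a mask.** Let $\Delta_s=Q_s-F/K$ and $k(x)=1+|G^{-1/2}(z-x)|^2$. We have $k(x)^2\gamma_G(z-x)\lesssim1/\sigma$. By Cauchy–Schwarz,
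$$\int|\Delta_s(x)|\,k(x)\,\gamma_G(z-x)\,dx\lesssim(\mathcal Ef/\sigma)^{1/2}=\eta f .$$
Consequently the function $\xi\mapsto f^{-1}(\Delta_s*\gamma_G)(z+G^{1/2}\xi)$ has value, gradient and Hessian $O(\eta)$ at $\xi=0$. By (6), the corresponding quantities for $F/K$ are $1/K$, $0$ and $-\alpha I/K$. Hence $Q_s\not\equiv0$, and $J_s=-\nabla^2\log(Q_s*\gamma_G)(z)$ satisfies
$$G^{1/2}J_sG^{1/2}=\alpha I+O(\eta).$$

In particular $J_s\succ0$. Apply (F2) and (F1) with covariance $\Sigma_s+G$ and subspace $\mathcal M_s$. They give $J_s^{-1}=\Sigma_s+G+C_s$, with $C_s\succeq0$ and $\operatorname{col}C_s\subseteq\mathcal M_s$. Thus $W_s=\Sigma_s+C_s$ satisfies
$$G^{-1/2}W_sG^{-1/2}=(\alpha^{-1}-1)I+O(\eta).$$
This is an $O(\eta)$-mask with $(\det W_0)^{1/2}\lesssim\sigma$. Proposition 1 rules out $\eta=0$ and gives $\sigma\gtrsim\eta^{-d_*}$. ∎

### A.3 Proof of Theorem 1

Let $\Phi$ be the set of $\phi\in L^\infty(\mathbb R^d)^K$ with $\sum_s\phi_s=0$ and $|\phi_s|\le1$. Call $\phi\in\Phi$ a *witness* if
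$$\mathbb E_{s,m}[\phi_s-\phi_s^2]>0\quad\text{for all }(s,m).$$
Put $\varepsilon=\frac12\min_s\pi_s$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, the forecast $\pi+\varepsilon\phi$ satisfies
$$\mathcal G_{s,m}(\pi+\varepsilon\phi)\ge\frac{\varepsilon}{\pi_s}\,\mathbb E_{s,m}[\phi_s-\phi_s^2]. \tag{7}$$

**Existence in (ii).** Define
$$g_{s,m}(\phi)=\mathbb E_{s,m}\Big[\phi_s-\sum_t\phi_t^2\Big]-\frac{c_0}{4}\,(p_{s,m}*\gamma_I)(0).$$
The set $\Phi$ is convex and weak-star compact. Each $g_{s,m}$ is concave and weak-star upper semicontinuous, because weak-star convergence implies weak convergence in $L^2(p_{s,m})$.

Let $\nu$ be a finitely supported probability on the pairs $(s,m)$, and put $Q_s=\sum_m\nu(s,m)\,p_{s,m}$. For $\phi_s=\frac12(Q_s/F-1/K)$, Proposition 2 gives
$$\int g_{s,m}(\phi)\,d\nu=\tfrac14\big(\mathcal E-c_0(F*\gamma_I)(0)\big)\ge0 .$$

Fan's minimax theorem [18] states that $\max_\phi\inf_\nu=\inf_\nu\max_\phi$ for a function that is concave and upper semicontinuous in $\phi$ on a compact convex set, and convex in $\nu$ on a convex set. So a single $\phi$ has $g_{s,m}(\phi)\ge0$ for all $(s,m)$. This $\phi$ is a witness, and (7) applies.

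**Part (iii).** Let $\mathcal C\subset(L^1)^K$ consist of the tuples $(Q_s)$ in which $Q_s$ is a finite convex combination of the $p_{s,m}$. Suppose that $\mathcal C$ has distance zero from the diagonal subspace. We show that the family is then compatible.

There are variables $Z_s^n=m_s^n+\epsilon_s$, with $m_s^n\in\mathcal A_s$ independent of $\epsilon_s\sim\mathcal N(0,\Sigma_s)$, whose laws approach one another in total variation. For $a\in N_s$, the law of $a^\top Z_s^n$ is a fixed Gaussian, so the law of $a^\top Z_0^n$ converges to it. The $N_s$ span $N$, so $\Pi Z_0^n$ is tight. Along a subsequence, all the $\Pi Z_s^n$ converge in law to one variable $X$, which has finite second moments.

The variables $\Pi m_s^n$ are then tight as well. Along a further subsequence we obtain $X\overset{d}{=}m_s+\Pi\epsilon_s$, with independent summands. Here $m_s\in\Pi\mathcal A_s\subseteq\mathcal A_s$, because $N^\perp\subseteq\mathcal M_s$. The point $\mathbb EX$ verifies (C1). The operator $\Omega=\operatorname{Cov}X$ verifies (C2), with $A_s=\operatorname{Cov}m_s$.

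For an incompatible family, the distance is therefore positive. The Hahn–Banach theorem gives bounded functions $\phi_s$ with $\sum_s\phi_s=0$ and $\sum_s\inf_m\mathbb E_{s,m}\phi_s>0$. Adding constants that sum to zero makes each infimum positive. A small multiple of $\phi$ then makes the right side of (7) uniformly positive.

**No uniform margin when $d_*<\infty$.** For a forecast $q$, define the bounded functions
$$\psi_s=\sqrt{q_s/\pi_s}-1,\qquad \chi=\Big(\sum_s\pi_s\psi_s^2\Big)^{1/2}.$$
From $\sum_sq_s=1$ we get $\sum_s\pi_s\psi_s=-\chi^2/2$. From $\log t\le2(\sqrt t-1)$ we get $\mathcal G_{s,m}(q)\le2\,\mathbb E_{s,m}\psi_s$.

Take a $\delta$-mask. Write $\gamma_{W_s}=(1+\zeta_s)\gamma_{W_0}$ and $\zeta=(\sum_s\pi_s\zeta_s^2)^{1/2}$. Since $|\log(1+\zeta_s(z))|\lesssim\delta(1+z^\top W_0^{-1}z)$, for small $\delta$ we have
$$\int\zeta^4\gamma_{W_0}\lesssim\delta^4. \tag{8}$$
Averaging over $s\sim\pi$ and $m\sim\mathcal N(0,C_s)$ gives
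$$\inf_{s,m}\mathcal G_{s,m}(q)\le-\int\chi^2\gamma_{W_0}+2\int\chi\zeta\,\gamma_{W_0}. \tag{9}$$
The right side is at most $O(\delta)$. Letting $\delta\to0$ completes (ii).

**Part (i).** Let $d_*\le2$ and let $q$ be safe. By Proposition 1, there are $\delta$-masks with $(\det W_0)^{1/2}\lesssim\delta^{-2}$. Their precisions $J_s=W_s^{-1}$ are bounded. By (F1) and the mask condition, along a sequence $\delta\to0$ they converge to a common limit
$$J\in\bigcap_s\mathcal J(\Sigma_s,\mathcal M_s),\qquad J\succeq0. \tag{10}$$
Replace each $J_s$ by $(J_s+J)/2$. By (F1) this still defines a $\delta$-mask, and the volume grows by a factor of at most $2^{d/2}$. We may therefore assume that $J\preceq2J_0$ and $J_0\to J$.

Put $w(z)=e^{-z^\top J_0z/2}$ and $w_\infty(z)=e^{-z^\top Jz/2}$. The volume bound and (8) give
$$\int w\lesssim\delta^{-2},\qquad\int\zeta^4w\lesssim\delta^2,\qquad\int\zeta^2w\lesssim1 .$$
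Safety and (9) give
$$\int\chi^2w\le2\int\chi\zeta w. \tag{11}$$
By Cauchy–Schwarz, $\int\chi^2w\lesssim1$. By Fatou's lemma, $\int\chi^2w_\infty<\infty$.

Fix $r,t>0$, and split $\int\chi\zeta w$ into three regions.

- On $\{|z|\le r\}$, it is at most a constant depending on $r$ times $(\int\zeta^4w)^{1/4}$. This tends to zero with $\delta$.
- On $\{z^\top J_0z>t\}$, two applications of Cauchy–Schwarz bound it by a constant times $\Pr(|\xi|^2>t)^{1/4}$, where $\xi\sim\mathcal N(0,I_d)$.
- Elsewhere $z^\top Jz\le2t$, so $w\le1\le e^tw_\infty$. The contribution is at most a constant times $e^{t/2}\big(\int_{|z|>r}\chi^2w_\infty\big)^{1/2}$.

Let $\delta\to0$, then $r\to\infty$, then $t\to\infty$. This shows that the right side of (11) tends to zero. Fatou's lemma now gives $\int\chi^2w_\infty=0$, so $q=\pi$ almost everywhere. ∎

### A.4 Proof of Theorem 2

**Part (i).** Suppose that all gains of $q$ are at least those of $q^{\rm ref}$, which are finite. Define a forecast based on $U$ alone by
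$$\bar q_s(u)=\int q_s(u,v)\,\bar h(v\mid u)\,dv .$$
Then $\mathbb E_{s,m}[q_s/q_s^{\rm ref}\mid U]=\bar q_s(U)/\pi_s$. By Jensen's inequality,
$$0\le\mathbb E_{s,m}\log\frac{q_s}{q^{\rm ref}_s}\le\mathbb E_{s,m}\log\frac{\bar q_s(U)}{\pi_s}.$$
So $\bar q$ is safe for the family of $U$, and Theorem 1(i) gives $\bar q=\pi$. The ratio $q_s/q_s^{\rm ref}$ then has mean one and nonnegative mean logarithm, so it equals one almost everywhere.

If $\mathcal U_s=\mathcal U$ for all $s$, the mean of $U$ is unrestricted in every state. The family of $U$ then has $N=0$ and $d_*^U=0$.

**A perturbation for (ii) and (iii).** Choose a function with $0<\underline h(u,v)\le\min_sh_s(v\mid u)$, and put $\omega(u)=\int\underline h(u,v)\,dv$. If $\mathcal U=\mathbb R^d$, read $h_s=1$ and omit the integral. For functions $\phi_s(u)$ that are bounded by one and sum to zero, set
$$q_s=\frac{\pi_sh_s+\varepsilon\,\phi_s\,\underline h}{\bar h}.$$
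This is a forecast. The argument for (7), followed by integration over $v$, gives
$$\mathcal G_{s,m}(q)-\mathcal G_{s,m}(q^{\rm ref})\ge\frac{\varepsilon}{\pi_s}\,\mathbb E_{s,m}\big[\omega(U)\,(\phi_s-\phi_s^2)(U)\big]. \tag{12}$$

**Part (ii).** Subtract the common regression term from $V$, so that no $h_s$ depends on $u$. Take $\underline h=\min_sh_s$, which makes $\omega$ a positive constant. If $d_*^U>2$, Appendix A.3 supplies a witness for the family of $U$, and (12) gives strict domination. The converse is part (i).

**Part (iii).** Each $\log h_s$ is a quadratic polynomial. We may therefore take $\underline h=c\,e^{-\tau(|u|^2+|v|^2)/2}$, with $\tau$ large and $c$ small. Reweighting the laws of $U$ by $\omega(u)\propto e^{-\tau|u|^2/2}$ gives another Gaussian family. Its precisions are $\Lambda_s+\tau I$, and its natural parameters still move along $\mathcal B_s$.

Suppose this family were compatible. The derivation of (10) uses only the existence of masks. It would give $\Lambda_s-H_s=\Lambda_t-H_t$, with each $H_j$ symmetric and $\operatorname{col}H_j\subseteq\mathcal B_j$. Then
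$$a^\top(\Lambda_s-\Lambda_t)b=a^\top H_sb-a^\top H_tb=0,$$
contrary to (3). So the reweighted family is incompatible and has a witness. This witness makes the right side of (12) positive for all $(s,m)$.

Finally, fix the spaces $\mathcal U_j$ and the basis $\Gamma$. If $\mathcal U_s$ and $\mathcal U_t$ are proper in $\mathcal U$, choose nonzero $a\perp\mathcal B_s$ and $b\perp\mathcal B_t$. As the covariances vary, $\Lambda_s-\Lambda_t$ ranges over all symmetric matrices. The left side of (3) is thus a nonzero rational function of the covariances, and it vanishes only on a null set. ∎

### A.5 The examples and Proposition 3

**Table 1.** Let $E_1$ and $E_2$ be the coordinate spaces of the two modalities.

- In row 1, $N=0$.
- In rows 2 and 3, $N=E_1$, $\Omega=I$ and $A_\pm=0$. Hence $L_2=(\Sigma_+-\Sigma_-)E_1=E_2$. In row 2, $N_+=0$, so $L_1=0$. In row 3, $N_\pm=E_1$, so $L_1=E_2$.
- In row 4, (C2) would force the cross block of $\Omega$ to equal both $\rho I$ and $-\rho I$.

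The identities $\Sigma_\pm^{-1}E_2=\{(\mp\rho x,x)\}$ and $\Sigma_-^{-1}E_1=\{(x,\rho x)\}$ show that $\mathcal U=\mathbb R^{2p}$ in rows 3 and 4. In rows 1 and 2 this is immediate.

**Three states.** In $(\mathbb R^p)^3$, take $N_0=\{(a,0,0)\}$, $N_1=\{(0,a,0)\}$, $N_2=\{(a,a,0)\}$ and $\mathcal A_s=N_s^\perp$. Let $\Sigma_s=I-\frac12P_s$, where $P_s$ projects onto $N\ominus N_s$. In state 0, add covariance $\rho I$ between the first and third blocks. Then $\Omega=I$ and $R_s=N_s$, both for the triple and for each pair.

Any two of the $N_s$ meet only at zero, so each pair has $d_*=0$. For the triple, the relation $(a,0,0)+(0,a,0)-(a,a,0)=0$ contributes $(0,0,\rho a)$ to $L_1$. Hence $d_*=p$.

**Proof of Proposition 3.** Write $\widetilde T=\beta\,X_1^\top g(X_2)$, where $\beta=2\rho(p-2)$ and $g(y)=y/(b+|y|^2)$. Fix the state $S$ and the mean $m$, and put $M=\mathbb E\,(b+|X_2|^2)^{-1}$. The gain is
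$$\mathbb E\big[S\widetilde T/2-\log\cosh(\widetilde T/2)\big]\ge\mathbb E\big[S\widetilde T/2-\widetilde T^2/8\big].$$

Gaussian integration by parts gives
$$\mathbb E\big[S\,X_1^\top g(X_2)\big]=\rho\,\mathbb E\operatorname{div}g(X_2)\ge\rho(p-2)M,$$
$$\mathbb E\big(X_1^\top g(X_2)\big)^2=\mathbb E\Big[|g|^2+\rho^2\sum_{i,j}\partial_i\partial_j(g_ig_j)\Big](X_2).$$
With $\theta=|y|^2/(b+|y|^2)\in[0,1)$, direct differentiation gives
$$\sum_{i,j}\partial_i\partial_j(g_ig_j)=\frac{p(p+1)-(8p+12)\theta+24\theta^2}{(b+|y|^2)^2}\le\frac{p(p+1)}{(b+|y|^2)^2}.$$

By the choice of $b$, it follows that $\mathbb E(X_1^\top g(X_2))^2\le M$. The gain is therefore at least
$$\Big(\frac{\beta\rho(p-2)}{2}-\frac{\beta^2}{8}\Big)M=\frac{\rho^2(p-2)^2}{2}\,M .$$
Finally, Jensen's inequality gives $M\ge(b+p+|m|^2)^{-1}$. ∎
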